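# A Counting Proof of the Sample Complexity of Goodness-of-Fit Testing for Inhomogeneous Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dan and Bhattacharya showed that order $n/\varepsilon^2$ samples are necessary and sufficient to decide whether the edge probabilities of an $n$-vertex inhomogeneous random graph equal a reference matrix or are $\varepsilon$-far from it, in either the Frobenius or the operator norm. We give a short, self-contained proof of this result, with explicit finite-sample bounds. The harder half, that no test succeeds with fewer samples, is reduced for both norms to one observation: if a directed graph has equal in-degree and out-degree at every vertex, then the tails of its arcs are found by sorting the heads. Beyond this observation, the proof uses only orthogonality, a geometric series, and the inequalities of Chebyshev and Cauchy–Schwarz.

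## 1. Introduction

In brain imaging and molecular biology one often observes a few large networks on a common vertex set, and wants to know whether a proposed model explains them. For models with independent edges, Ghoshdastidar et al. [9, 10] developed a minimax theory of the two-sample version of this question. Dan and Bhattacharya [8] treated the goodness-of-fit version and found its sample complexity in the Frobenius and operator norms. Later, Chhor and Carpentier [5] obtained rates that depend on the reference model, and Chatterjee et al. [4] and Dan [6] settled the two-sample problem in entrywise $L_r$ norms.

Here, we revisit the main result of [8]. Its most delicate part is the operator norm lower bound. Perturbing the edge probabilities by independent signs gives too small an operator norm, so one plants two hidden communities, as in [9, 10]. The averaged likelihood ratio then no longer factors over the edges. Its second moment is usually controlled through an exponential moment of the overlap of two independent labelings, as in Klopp et al. [12] and, for spiked matrices, Perry et al. [16].

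Another approach is to expand over subgraphs. The expansion over subgraphs with even degrees goes back to van der Waerden [17], and Aizenman et al. [1] applied it to spin glasses. Orthogonal expansions of block model likelihood ratios appear in Hopkins and Steurer [11] and, with several layers, in Lei et al. [14]. Closest to our argument, Dan [7] uses even subgraphs and their decomposition into cycles to prove lower bounds for testing graphs without vertex correspondence.

In this paper we use the same expansion and dispose of all its terms by one injection into words. The encoding is borrowed from the two-line notation for rearrangements of a multiset; see Cartier and Foata [3] and Knuth [13, Section 5.1.2]. The theorem, the test, the prior and the expansion are all known. Our contribution is to finish the argument with this encoding.

### 1.1. Problem Statement and Summary of Results

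Let $n\ge2$, and let $\mathcal P_n$ be the set of symmetric matrices in $[0,1]^{n\times n}$ with zero diagonal. Write $J\in\mathcal P_n$ for the matrix whose off-diagonal entries are all 1. For $P=(p_{ij})\in\mathcal P_n$, the *inhomogeneous Erdős–Rényi* graph $G\sim\mathrm{IER}(P)$ has independent edge indicators $a_{ij}(G)\sim\mathrm{Ber}(p_{ij})$, $i<j$ (see [2]).

We know $Q=(q_{ij})\in\mathcal P_n$ and $\varepsilon>0$, observe independent $G_1,\dots,G_m\sim\mathrm{IER}(P)$, and test

$$H_0:P=Q\qquad\text{versus}\qquad H_1:\|P-Q\|\ge\varepsilon. \tag{1.1}$$

The norm is either the Frobenius norm $\|A\|_F=(\sum_{i,j}A_{ij}^2)^{1/2}$ or the operator norm $\|A\|_{\mathrm{op}}$, the largest absolute value of an eigenvalue. Recall that $\|A\|_{\mathrm{op}}\le\|A\|_F$. A test $\phi$ is a $\{0,1\}$-valued function of the sample, and its risk is

$$\mathcal R_m(Q,\phi)=\mathbb P_Q(\phi=1)+\sup_{P\in\mathcal P_n:\ \|P-Q\|\ge\varepsilon}\mathbb P_P(\phi=0),$$

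where an empty supremum is 0. Limits are taken as $n\to\infty$, with $m$, $\varepsilon$ and $Q$ allowed to depend on $n$. We write $u\ll v$, or $v\gg u$, if $u/v\to0$.

**Definition 1.1.** A sequence of tests is *asymptotically powerful* if its risk tends to 0 along every sequence of reference matrices. *All tests are asymptotically powerless* if $\inf_\phi\mathcal R_m(Q,\phi)\to1$ along some sequence of reference matrices.

These are the notions of [8]. We phrase the second with an infimum because a poor test can have risk above 1. The proof has two parts:

- One variance estimate shows that the test of [8] is powerful in both norms when $m\gg n/\varepsilon^2$. This is the standard Chebyshev argument (compare [6, 10]), arranged to cover odd and even $m$ together.
- One count shows that all tests are powerless in both norms when $m\ll n/\varepsilon^2$. The simplification lies here.

### 1.2. Organization

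Section 2 states the theorem and the counting lemma. Section 3 compares the proof with earlier ones, and Section 4 concludes. The complete proof is in Appendices 1 and 2, which rely on no cited result.

## 2. Minimax Sample Complexities

The test in [8], adapted from the two-sample test of [10], is based on the statistic

$$T_{m,n}=\sum_{i<j}\Big(\sum_{s\le m/2}\big(a_{ij}(G_s)-q_{ij}\big)\Big)\Big(\sum_{s>m/2}\big(a_{ij}(G_s)-q_{ij}\big)\Big). \tag{2.1}$$

The following is a finite-sample form of Theorems 2.2 and 2.3 of [8].

**Theorem 2.1.** *Consider problem (1.1) in either the Frobenius norm or the operator norm.*

*(a) Let $m\ge2$ and $\phi_{n,m}=\mathbf 1\{T_{m,n}\ge m^2\varepsilon^2/16\}$. For every $Q\in\mathcal P_n$,*

$$\mathcal R_m(Q,\phi_{n,m})\le\frac{36}{m\varepsilon^2}+\frac{26\,n^2}{m^2\varepsilon^4}.$$

*In particular, $\phi_{n,m}$ is asymptotically powerful if $m\gg n/\varepsilon^2$.*

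*(b) Let $m\ge1$ and $r=4mn\varepsilon^2/(n-1)^2$. If $r<1$, then every test $\phi$ satisfies*

$$\mathcal R_m\big(\tfrac12J,\phi\big)\ge1-\frac{r}{\sqrt{1-r}}.$$

*In particular, all tests are asymptotically powerless if $m\ll n/\varepsilon^2$.*

Part (a) is proved in Appendix 1. For part (b), we index the observed bits by

$$\mathcal E=\{(i,j,s):1\le i<j\le n,\ 1\le s\le m\},$$

and view $(i,j,s)$ as an edge of color $s$ joining $i$ and $j$. A set $H\subseteq\mathcal E$ is *even* if every vertex has even degree in $H$, counting all colors together. The following lemma is proved, along with part (b), in Appendix 2.

**Lemma 2.1.** *There are at most $(mn)^k$ even sets with $k$ edges.*

**Remark 2.1.** (The case $m=1$.) The condition $m\ge2$ in (a) is implicit in [8], whose Remark 3.1 notes that the statistic degenerates for a single graph. The condition cannot be dropped. Since $T_{1,n}=0$, the test never rejects, although $1\gg n/\varepsilon^2$ for, say, $\varepsilon=n/4$. When $\varepsilon=O(\sqrt n)$, the condition follows for large $n$ from $m\gg n/\varepsilon^2$.

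**Remark 2.2.** (Dependence on $Q$.) The proof also gives the refinement in [8, Remark 2.1]. In the notation of Appendix 1, the variances of $X_{ij}$ and $Y_{ij}$ are at most $1/m$, and also at most $4(q_{ij}(1-q_{ij})+|d_{ij}|)/m$. Using the second bound for their product gives

$$\operatorname{Var}U\le\frac{18\mu}{m}+\frac{16\kappa^2}{m^2},\qquad\kappa=\min\{\|Q\|_F,\|J-Q\|_F\}.$$

Hence, for $m\ge 2$, the risk tends to 0 once $m\gg\max\{1,\kappa\}/\varepsilon^2$.

For the lower bound, let $Q=qJ$ with $0<q\le1/2$, and suppose $\delta:=\varepsilon/(n-1)\le q$. Appendix 2 applies with

$$P_\sigma=Q+\delta(\sigma\sigma^\top-I),\qquad x_e=\frac{a_{ij}(G_s)-q}{\sqrt{q(1-q)}},\qquad\eta=\frac{\delta}{\sqrt{q(1-q)}},\qquad r=mn\eta^2.$$

It shows that the optimal risk tends to 1 when $m\ll nq/\varepsilon^2$, in agreement with the sparse rate in [10].

## 3. Comparison with Earlier Proofs

In [8] the two norms are treated in separate appendices. We did not have access to those appendices, so we compare with the shortest arguments we know for the same bounds. In each of them, the work lies in bounding the second moment of the averaged likelihood ratio $\Lambda$ of Appendix 2, whose notation we use.

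- *The overlap method.* One introduces a second labeling $\sigma'$, integrates out the data, and applies $1+x\le e^x$ to get
$$\mathbb E_Q\Lambda^2=\mathbb E_{\sigma,\sigma'}\prod_{i<j}\big(1+\eta^2\sigma_i\sigma_j\sigma_i'\sigma_j'\big)^m\le\mathbb E_{\sigma,\sigma'}\exp\big(\tfrac12m\eta^2\langle\sigma,\sigma'\rangle^2\big).$$
It remains to bound an exponential moment of a square. This is done with a sub-Gaussian estimate, as in [12, Lemma 4.9] and [16, Proposition 3.8]. The quickest version we know uses an auxiliary Gaussian variable (the Hubbard–Stratonovich transform), the inequality $\cosh x\le e^{x^2/2}$, and a Gaussian integral. That version is also short, but our proof needs none of these steps.

- *Subgraph expansions.* In [11], subgraphs are split into cycle components and other components, which are counted separately. In [14], they are classified by their numbers of odd vertices and odd layers. Both papers treat more general models, and these counts control only the low-degree part of $\Lambda$. Appendix A of [7] uses a second moment identity, an expansion over even subgraphs, and a decomposition into cycles. Lemma 2.1 handles all even sets of a given size at once, without enumerating cycles or components.

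The count is not wasteful. It bounds $\mathbb E_Q\Lambda^2$ whenever $r$ stays below a constant less than 1. For one sparse graph with edge probabilities $\alpha/n$ within communities and $\beta/n$ between them, where $\alpha>\beta>0$ are fixed, Remark 2.2 gives $r\to(\alpha-\beta)^2/(2(\alpha+\beta))$. Thus $r=1$ is exactly the detection threshold established by Mossel et al. [15].

## 4. Conclusion and Future Work

We derived the sample complexity $n/\varepsilon^2$, in both norms, from one variance estimate and one injection. The injection also explains the rate: each edge of an even set costs at most $mn$ choices and carries a weight of order $\varepsilon^2/n^2$, so the relevant quantity is $m\varepsilon^2/n$. It would be interesting to see whether a weighted encoding gives sharp operator norm lower bounds for reference matrices with very unequal entries.

## Appendix 1. Proof of Theorem 2.1(a)

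The two halves of the sample have sizes $a=\lfloor m/2\rfloor$ and $b=m-a$. Both are at least $m/4$, so $3m^2/16\le ab\le m^2/4$. Let $X_{ij}$ and $Y_{ij}$ be the two inner sums in (2.1), divided by $a$ and $b$ respectively. The test rejects exactly when

$$U:=\sum_{i<j}X_{ij}Y_{ij}\ \ge\ t,\qquad\text{where }\ t:=\frac{m^2\varepsilon^2}{16ab}\in\Big[\frac{\varepsilon^2}4,\frac{\varepsilon^2}3\Big].$$

All the $X_{ij}$ and $Y_{ij}$ are independent, with mean $d_{ij}=p_{ij}-q_{ij}$ and variance at most $1/(4a)\le1/m$. Hence $U$ has mean $\mu=\sum_{i<j}d_{ij}^2=\frac12\|P-Q\|_F^2$, and

$$\operatorname{Var}U\le\sum_{i<j}\Big[\Big(d_{ij}^2+\frac1m\Big)^2-d_{ij}^4\Big]\le\frac{2\mu}m+\frac{n^2}{2m^2}.$$

Under $H_0$ we have $\mu=0$. Under $H_1$, in either norm, we have $\mu\ge\varepsilon^2/2$, and so $t\le2\mu/3$. Chebyshev's inequality gives, in the two cases,

$$\mathbb P_Q(U\ge t)\le\frac{8n^2}{m^2\varepsilon^4},\qquad\mathbb P_P(U<t)\le\frac{9\operatorname{Var}U}{\mu^2}\le\frac{36}{m\varepsilon^2}+\frac{18n^2}{m^2\varepsilon^4}.$$

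The sum is the stated bound, and it tends to 0 when $m\varepsilon^2/n\to\infty$. ∎

## Appendix 2. Proofs of Lemma 2.1 and Theorem 2.1(b)

**Proof of Lemma 2.1.** Let $H$ be an even set with $k$ edges. Orient it so that every vertex is a head as often as it is a tail. (This is Euler's argument: walk along unused edges, orienting them forward. By parity, the walk can get stuck only at its starting point. The unused edges still form an even set, so repeat.)

List the $k$ arcs in nondecreasing order of their tails, and record only the head and the color of each. There are at most $(mn)^k$ possible records. The record determines $H$, because the list of tails is the list of heads, sorted. ∎

**Proof of Theorem 2.1(b).** Let $Q=\frac12J$ and $\eta=2\varepsilon/(n-1)$. Then $mn\eta^2=r<1$, so $\eta<1$. For $\sigma\in\{\pm1\}^n$, put

$$P_\sigma=Q+\tfrac\eta2\big(\sigma\sigma^\top-I\big)\in\mathcal P_n.$$

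Since $(P_\sigma-Q)\sigma=\varepsilon\sigma$, each $P_\sigma$ satisfies $H_1$ in both norms.

For $e=(i,j,s)\in\mathcal E$, let $x_e=2a_{ij}(G_s)-1$. Under $Q$ these are independent uniform signs, so the products $x_H=\prod_{e\in H}x_e$, for $H\subseteq\mathcal E$, are orthonormal. Under $P_\sigma$, the value $x_e$ has probability $(1+\eta\sigma_i\sigma_jx_e)/2$. The likelihood ratio of $P_\sigma$ to $Q$, averaged over uniform $\sigma$, is therefore

$$\Lambda=\mathbb E_\sigma\prod_{e=(i,j,s)\in\mathcal E}\big(1+\eta\sigma_i\sigma_jx_e\big)=\sum_{H\subseteq\mathcal E}\eta^{|H|}x_H\,\mathbb E_\sigma\prod_{v=1}^n\sigma_v^{\deg_H(v)}=\sum_{H\text{ even}}\eta^{|H|}x_H.$$

The empty set contributes 1, and every other even set has at least two edges. By orthonormality and Lemma 2.1,

$$\mathbb E_Q(\Lambda-1)^2=\sum_{H\text{ even},\ H\ne\emptyset}\eta^{2|H|}\le\sum_{k\ge2}(mn\eta^2)^k=\frac{r^2}{1-r}.$$

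The largest Type II error of a test $\phi$ is at least its average over the $P_\sigma$. Using $\mathbb E_Q\Lambda=1$ and the Cauchy–Schwarz inequality,

$$\mathcal R_m(Q,\phi)\ge\mathbb E_Q\phi+\mathbb E_Q\big[(1-\phi)\Lambda\big]=1-\mathbb E_Q\big[\phi(\Lambda-1)\big]\ge1-\frac r{\sqrt{1-r}}.$$

If $m\ll n/\varepsilon^2$, then $r\to0$. The test that always rejects has risk 1, so $\inf_\phi\mathcal R_m(Q,\phi)\to1$. ∎
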